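# Optimal zooming rates for average-reward reinforcement learning in metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reinforcement learning along a single trajectory, without resets, in a Lipschitz MDP. We give an adaptive discretization algorithm whose regret after $T$ steps is $\tilde O(T^{1-1/(z+2)})$, where $z$ is the zooming dimension of the instance, and we prove that this exponent is optimal. The best earlier guarantee has $z+2d_S+3$ in place of $z+2$, where $d_S$ is the dimension of the state space. It also assumes ergodicity, which we do not need.

## 1 Introduction

Many control tasks never restart. The learner follows one long trajectory and is compared with the best long-run average reward. Regret in this setting is well understood for small finite MDPs. Much less is known when states and actions are continuous.

We study the problem when rewards and transitions are Lipschitz in a known metric. For bandits and for episodic reinforcement learning, regret under such assumptions is governed by the *zooming dimension* $z$, which measures the size of the near-optimal region, and the exponent is $\frac{z+1}{z+2}$ (Kleinberg et al., 2019; Slivkins, 2014; Cao and Krishnamurthy, 2020). For average reward the optimal exponent has remained open, even in the worst case, since Ortner and Ryabko (2012). The best adaptive bound is $\tilde O(T^{1-1/(z+2d_S+3)})$, for uniformly ergodic MDPs (Kar and Singh, 2025). When $z=d_S=1$ this is $T^{5/6}$, against $T^{2/3}$ for contextual bandits.

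**Our contribution.** We close this gap. Our algorithm has regret $\tilde O(T^{\frac{z+1}{z+2}})$ without knowing $z$, and a lower bound matches the exponent for every $z$ possible on Euclidean cubes. We make no mixing assumption, and we allow deterministic dynamics.

The analysis starts from the idea of Cao and Krishnamurthy (2020), who build on the clipping technique of Simchowitz and Jamieson (2019). An optimistic learner may keep playing in a finely discretized bad region, but only if it overestimates the future, so the cost can be charged to later steps. In their analysis this charge compounds from stage to stage, and the near-optimal region widens in proportion to the horizon. On an unbounded horizon that region becomes the whole space. We make the charge additive, so that it telescopes along the trajectory.

The main obstacle is statistical. The value estimates depend on the same samples that are used to back them up, and a union bound over value functions in each cell puts $d_S$ into the exponent. We arrange for the estimates to decrease monotonically, apart from $O(\log T)$ resets. Their superlevel sets at a fixed height are then nested, so one ordering of the state cells describes them all. We pay for that ordering once, jointly over all cells. Since every state has an optimal action, this payment is dominated by the zooming number.

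## 2 Preliminaries

An MDP has state space $\mathcal S$, action space $\mathcal A$, mean reward $r$ and transition kernel $P$. The first state $x_1$ is arbitrary. At step $t$ the learner picks $a_t$, and we write $y_t=(x_t,a_t)$. It then observes a reward $R_t\in[0,1]$ with mean $r(y_t)$ and a state $x_{t+1}\sim P(\cdot\mid y_t)$. We write $Pf(y)=\int f\,dP(\cdot\mid y)$.

Let $\rho^\star$ be the optimal average reward. For a known $T\ge2$, the regret is
$$\mathrm{Reg}(T)=T\rho^\star-\sum_{t=1}^T R_t .$$

### 2.1 Metric spaces

The spaces $(\mathcal S,\mathcal D_{\mathcal S})$ and $(\mathcal A,\mathcal D_{\mathcal A})$ are compact, with diameter at most $1$. Their product carries the maximum metric $\mathcal D$.

**Definition 1 (Cells).** Fix nested Borel partitions of $\mathcal S$ and of $\mathcal A$, indexed by levels $i\ge0$. Level $0$ is trivial, and the parts at level $i$ are nonempty with diameter at most $2^{-i}$. A *cell* $B$ of level $i$ is the product of a state part and an action part of that level, and its *scale* is $\epsilon(B)=2^{-i}$. Every cell has at most $\Lambda$ children, where $\Lambda\ge2$. We call the parts of $\mathcal S$ *state cells*, and $S_i$ is their number at level $i$.

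Such partitions exist in all doubling spaces. For $\mathcal S=[0,1]^{d_S}$ and $\mathcal A=[0,1]^{d_A}$ with the sup norm we use dyadic cubes, and $\Lambda=2^{d_S+d_A}$.

### 2.2 Main assumptions

**Assumption 1.** For all $y,y'$,
$$|r(y)-r(y')|\le L_r\mathcal D(y,y'),\qquad W_1\big(P(\cdot\mid y),P(\cdot\mid y')\big)\le L_P\mathcal D(y,y'),$$
where $W_1$ is the Wasserstein distance.

**Assumption 2.** For some $H\ge1$, there is an $H$-Lipschitz function $V^\star$ with
$$\rho^\star+V^\star(x)=\max_a\,(r+PV^\star)(x,a)\quad\text{for all }x .$$

The diameter is at most $1$, so we may shift $V^\star$ to take values in $[0,H]$. Put $Q^\star=r+PV^\star-\rho^\star$ and $L=\max\{H,\ L_r+HL_P\}$. The learner knows $H$ and $L$; upper bounds on $H,L_r,L_P$ suffice. We use Assumption 1 only through its consequence
$$f\text{ is }H\text{-Lipschitz}\ \Longrightarrow\ r+Pf\text{ is }L\text{-Lipschitz}.\tag{1}$$

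The usual assumptions are that $P$ is $L_P$-Lipschitz in total variation and that the optimality equation has a solution of span at most a known $\mathrm{sp}$. These imply ours. Total variation dominates $W_1$, and any such solution is $(L_r+L_P\,\mathrm{sp})$-Lipschitz.

### 2.3 Related work

For finite actions and $\alpha$-Hölder rewards and transitions on $[0,1]^{d_S}$, Ortner and Ryabko (2012) obtain the exponent $\frac{2d_S+\alpha}{2d_S+2\alpha}$. Qian et al. (2019) match it in one dimension with an implementable algorithm. Lakshmanan et al. (2015) improve it when transition densities have additional derivatives. The closest result to ours is that of Kar and Singh (2025), quoted above. Kar and Singh (2024) instead zoom over a given policy class, and their bounds depend on a dimension of that class.

For finite MDPs, the leading term of the minimax regret is known up to logarithms (see Boone and Zhang, 2024; Zamir et al., 2026). These bounds have additive terms that are superlinear in the number of states, and such terms dominate on fine grids in high dimension.

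In episodic problems, Q-learning attains the zooming rate (Cao and Krishnamurthy, 2020; Sinclair et al., 2023). The model-based bounds of Domingues et al. (2021), Sinclair et al. (2023) and Long et al. (2026) have larger exponents in high dimension.

Several of our tools have precedents. Zhang et al. (2024) take a union bound jointly over state-action pairs, using independence between stages, which is unavailable here. Monotone value estimates appear in Strehl et al. (2006), span constraints in Bartlett and Tewari (2009), and Lipschitz interpolation of optimistic values in Domingues et al. (2021). Hajiabolhassan and Ortner (2023) study learning against a given reward target. Our additive form of clipping is a self-bounding argument of the kind used by Zimmert and Seldin (2021).

## 3 Main results

We first define the complexity of an instance.

**Definition 2 (Gap).** $\mathrm{gap}(x,a)=V^\star(x)-Q^\star(x,a)$.

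**Definition 3 (Near-optimal set).** $\mathcal P_\epsilon=\{y:\mathrm{gap}(y)\le24L\epsilon\}$.

**Definition 4 (Zooming number and dimension).** The zooming number $N_i$ is the number of level-$i$ cells that meet $\mathcal P_{2^{-i}}$. For $c\ge1$, the zooming dimension is
$$z_c=\min\{z\ge0:\ N_i\le c\,2^{iz}\text{ for all }i\ge0\}.$$

For dyadic cubes, $N_i$ is within a dimension-dependent factor of the packing and covering numbers used in earlier work. Changing the threshold $24L$ by a constant factor only changes $c$. Every state has an action of gap zero, so
$$S_i\le N_i.\tag{2}$$
On cubes this gives $d_S\le z_c\le d_S+d_A$.

Fix $\delta\in(0,1)$ and set
$$\ell=\lceil\log_2T\rceil,\qquad M=\Lambda^{\ell+1},\qquad \iota=\lceil\ln(6MT/\delta)\rceil .$$
Thus $\iota=O(\log\Lambda\log T+\log(1/\delta))$.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies
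$$\mathrm{Reg}(T)\le O(L)\cdot\min_{0\le j\le\ell}\Big\{T2^{-j}+\Lambda\,\iota\ln T\sum_{i=0}^{j}2^iN_i\Big\},$$
where $O(\cdot)$ hides an absolute constant.

Choosing $j$ gives the following rates.

**Corollary 1.** On the same event, for every $c\ge1$,
$$\mathrm{Reg}(T)\le O\Big(L\,(c\Lambda\iota\ln T)^{\frac1{z_c+2}}\;T^{\frac{z_c+1}{z_c+2}}\Big).$$

**Corollary 2 (Worst case).** On cubes with $d=d_S+d_A$, the regret is $\tilde O(LT^{\frac{d+1}{d+2}})$. Suppose instead that there are finitely many actions, the span is bounded, and rewards and transitions are $\alpha$-Hölder on $[0,1]^{d_S}$, the latter in total variation, with $\alpha\le 1$. Then the regret, as a function of $T$, is $\tilde O(T^{\frac{d_S+\alpha}{d_S+2\alpha}})$.

The exponent in Corollary 1 cannot be improved.

**Theorem 2.** Let $d_S,d_A\ge1$, $z\in[d_S,d_S+d_A]$ and $c=2\cdot195^{d_A}$. For every $T\ge2$ and every algorithm, there is an MDP on the cubes with $H=L=1$, independent uniform states and $z_c\le z$, on which
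$$\mathbb E\,\mathrm{Reg}(T)\ge2^{-d_S-7}\,T^{\frac{z+1}{z+2}}.$$

We add some comments.

- Relative to Kar and Singh (2025), the effective dimension falls from $z+2d_S+3$ to $z+2$. Ergodicity is not required, and Wasserstein continuity replaces continuity in total variation.
- In the one-dimensional Lipschitz setting of Ortner and Ryabko (2012), Corollary 2 improves $T^{3/4}$ to $T^{2/3}$ with no extra smoothness.
- Theorem 2 is a contextual bandit construction in the style of Auer et al. (2002) and Slivkins (2014). We include it to cover every $z$ under our definitions. Its instances mix in one step, so ergodicity cannot improve the exponent.
- We claim optimality only for the exponent of $T$, and not for the dependence on $L$, $\Lambda$ or the logarithms.

## 4 Algorithm

The algorithm grows a tree of cells. Each transition is stored in exactly one cell, the leaf $C_t$ that contains $y_t$. When a leaf $B$ has collected
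$$n(B)=2\iota/\epsilon(B)^2$$
transitions, it is *frozen* and its children become empty leaves. The frozen cell supplies estimates while its children collect data. This arrangement follows the buffering scheme of Cao and Krishnamurthy (2020).

Let $I(B)$ be the set of steps stored in a frozen cell $B$. Its empirical backup is
$$b_B(f)=\frac1{n(B)}\sum_{s\in I(B)}\big(R_s+f(x_{s+1})\big).$$
Each frozen cell also holds a number $q(B)\le H$. These numbers determine
$$Q(y)=\min_{\text{frozen }B\ni y}q(B),\qquad V(x)=\inf_{x'}\Big\{\max_aQ(x',a)+H\,\mathcal D_{\mathcal S}(x,x')\Big\},$$
where an empty minimum equals $H$.

Time is divided into *phases*. Each phase aims at a fixed average reward $\theta=u-\eta$, where $u$ is an upper estimate of $\rho^\star$ and $\eta$ is a step size. To *start a phase* means to recompute $\theta$ and reset every $q(B)$ to $H$. The tree and the data are kept.

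> **Algorithm 1: Zooming with a target reward**
>
> Begin with the root as the only leaf. Set $u=\eta=1$ and start a phase. For $t=1,\dots,T$:
>
> 1. **Plan.** While $\min V\ge0$ and some frozen $B$ has $q(B)>b_B(V)+3L\epsilon(B)-\theta$, set $q(B)\leftarrow b_B(V)+2L\epsilon(B)-\theta$ and recompute $Q$ and $V$.
> 2. **Refute.** If $\min V<0$, set $u\leftarrow\theta$ and $\eta\leftarrow2\eta$, start a phase, and return to line 1.
> 3. **Act.** Play $a_t\in\arg\max_aQ(x_t,a)$ and store $(R_t,x_{t+1})$ in $C_t$.
> 4. **Split.** If $C_t$ holds $n(C_t)$ transitions, freeze it with $q(C_t)=H$ and add its children.
> 5. **Time out.** Let $t_0$ be the number of steps played before this phase. If $t-t_0>t_0/5$, set $\eta\leftarrow\eta/2$ and start a phase.

Ties are broken by a fixed measurable rule. A phase may be refuted before it plays any step. We write $\theta_t,q_t,V_t$ for the values in force at line 3, and $\epsilon_t=\epsilon(C_t)$. The following facts hold on every run.

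**Lemma 1 (Invariants).**

1. Planning terminates, and $V_t$ is $H$-Lipschitz with values in $[0,H]$. For every cell $B\ni y_t$ frozen before step $t$,
$$V_t(x_t)\le b_B(V_t)+3L\epsilon(B)-\theta_t.$$
2. If steps $t$ and $t+1$ lie in the same phase, then $V_{t+1}\le V_t$ pointwise. Equality holds unless a cell is frozen at step $t$.
3. Always $\theta\le1$, and there are at most $J:=3+11\ln T$ phases.

## 5 Proof sketch

We outline the argument here; the appendix contains complete proofs. Both lemmas below hold on an event $\mathcal E$ of probability at least $1-\delta$, defined there.

Let $e_t=V_t-V^\star$ be the error of the value estimate. For a frozen cell $B$, define the sampling deviation
$$\Delta_B(f)=\frac1{n(B)}\sum_{s\in I(B)}\big(f(x_{s+1})-Pf(y_s)\big).$$
Let $B_t$ be the parent of $C_t$, and put $\Delta_t=\Delta_{B_t}(V_t)$. If $C_t$ is the root, put $\Delta_t=0$.

**Lemma 2 (One-step bound).** On $\mathcal E$, for every $t$,
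$$\mathrm{gap}(y_t)\le9L\epsilon_t+\big(Pe_t(y_t)-e_t(x_t)\big)+(\rho^\star-\theta_t)+\Delta_t .$$

Set aside the last two terms. If the gap is much larger than $L\epsilon_t$, then the error must grow, in expectation, from this state to the next. This is the charge to later steps. Since $|e_t|\le H$, the charges telescope, at a cost of $H$ each time $V_t$ changes.

The third term sums to at most a constant. Steps played with too low a target are paid for by steps played with too high a target.

The last term needs the most care. A uniform bound in each cell, over all functions of $S_j$ state cells, would multiply the deviation by $\sqrt{S_j}$. In the next lemma, $S_j$ enters only through one additive term.

**Lemma 3 (Total deviation).** On $\mathcal E$, for every $0\le j\le\ell$,
$$\sum_t\Delta_t\le2L\sum_t\epsilon_t+LT2^{-j}+2L\sqrt{\Lambda J\iota S_jT}.$$

To prove it, we write $V_t$ as an integral of indicators of superlevel sets. At a fixed height and within one phase, these sets are initial segments of a single ordering of the state cells. An ordering has only $S_j\log S_j$ bits. It can overfit the data of a few cells badly, but it cannot do so for many cells at once.

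Together these bounds give $\Gamma\le12L\sum_t\epsilon_t+E$ for the total gap $\Gamma=\sum_t\mathrm{gap}(y_t)$, where $E$ is of the order allowed by Theorem 1. Writing $\Gamma=2\Gamma-\Gamma$ yields
$$\Gamma\le\sum_t\big(24L\epsilon_t-\mathrm{gap}(y_t)\big)+2E .$$
Only steps in near-optimal cells contribute positively, and the zooming numbers count those cells.

**Remarks on Assumption 1.** The episodic analysis of Cao and Krishnamurthy (2020) needs only the optimal value functions to be Lipschitz. We need (1), because old transitions from a cell are used to evaluate new functions $V_t$ at other points of that cell. Beyond $f=V^\star$, this is used only in Lemma 2.

## 6 Discussion

Learning a Lipschitz MDP without resets has the same optimal regret exponent as a contextual bandit with the same zooming dimension. The proof charges mistakes in bad regions to later steps, and uses monotone value estimates to make sample reuse cheap.

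We leave open whether the same rate is possible when only $Q^\star$ is Lipschitz. The optimal dependence on the span of $V^\star$, and the price of not knowing it, are also open.

## A Appendix

We begin with the deterministic facts, then define $\mathcal E$, and then prove the theorems.

A frozen cell of level $i$ has $2\cdot4^i\le T$, so every cell of the tree has level at most $\ell$. Let $\mathcal C$ be the fixed collection of all cells of level at most $\ell$. Then $|\mathcal C|\le M$, and $S_j\le M$ for $j\le\ell$. Evaluating the optimality equation at a maximizer and at a minimizer of $V^\star$ shows that $\rho^\star\in[0,1]$.

*Proof of Lemma 1.* We start with part 3. The value $u$ never increases, so $\theta\le u\le1$.

In a phase with $\theta\le0$, the initial values $q\equiv H$ and $V\equiv H$ never trigger an update. A refutation therefore requires $\eta<u\le1$. Since $\eta$ is a power of two, it never exceeds $1$. Hence there are no more refutations than time-outs.

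The $m$-th time-out occurs at a step $t\ge(6/5)^{m-1}$. So there are at most $1+5.5\ln T$ time-outs, and at most $J$ phases.

For part 1, each update lowers some $q(B)$ by more than $L\epsilon(B)$. It leaves $q(B)\ge-1$, because $V\ge0$ and $\theta\le1$. So planning terminates. The function $V$ is an infimum of $H$-Lipschitz functions, and $V(x)\le\max_aQ(x,a)\le H$. At line 3 we have $V\ge0$, and no cell satisfies the update condition. Since $a_t$ is greedy,
$$V_t(x_t)\le q_t(B)\le b_B(V_t)+3L\epsilon(B)-\theta_t .$$

For part 2, the values $q(B)$ only decrease within a phase, and freezing a cell with value $H$ leaves $Q$ unchanged. If no cell is frozen, the next call to line 1 makes no update. ∎

Conditional expectations at step $t$ are taken given the history up to and including $y_t$. This history determines $C_t$ and $V_t$. We use Hoeffding's lemma: a centered variable $\xi$ lying in an interval of length $1$ satisfies $\mathbb E\,e^{\lambda\xi-\lambda^2/8}\le1$.

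**Lemma 4.** With probability at least $1-(3M+2)e^{-\iota}$, every cell $B$ that is ever frozen satisfies
$$\Big|\frac1{n(B)}\sum_{s\in I(B)}\big(R_s-r(y_s)\big)\Big|\le\frac{\epsilon(B)}2,\qquad\Delta_B(V^\star)\ge-\frac{H\epsilon(B)}2,\tag{3}$$
and both sums
$$\sum_t\big(Pe_t(y_t)-e_t(x_{t+1})\big),\qquad\sum_t\big((r+PV^\star)(y_t)-R_t-V^\star(x_{t+1})\big)\tag{4}$$
are at most $H\sqrt{2\iota T}$.

*Proof.* Fix $B\in\mathcal C$. Let $\xi_s$ be one of $\pm(R_s-r(y_s))$ or $(PV^\star(y_s)-V^\star(x_{s+1}))/H$. The process
$$\exp\sum_{s\le t:\,C_s=B}(\lambda\xi_s-\lambda^2/8)$$
is a supermartingale. Take $\lambda=\sqrt{8\iota/n(B)}$. By Markov's inequality, the probability that $B$ is frozen and the average of $\xi_s$ over $I(B)$ exceeds $\sqrt{\iota/(2n(B))}=\epsilon(B)/2$ is at most $e^{-\iota}$.

The summands in (4) are martingale differences, each lying in an interval of length $2H$. By the Azuma–Hoeffding inequality, each sum exceeds its bound with probability at most $e^{-\iota}$. A union bound completes the proof. ∎

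The next lemma controls all cells jointly. For an ordering $\sigma$ of the level-$j$ state cells, let $G^\sigma_m$ be the union of the first $m$ of them. For a frozen cell $B$, put
$$Z_B^\sigma=\sqrt{n(B)}\,\max_{1\le m\le S_j}\Delta_B(\mathbf 1_{G^\sigma_m}),\qquad Y^\sigma_B=\max\{(Z_B^\sigma)^2-\iota,\ 0\}.$$
The choice $m=S_j$ shows that $Z^\sigma_B\ge0$.

**Lemma 5 (Joint deviation).** With probability at least $1-Me^{-\iota}$, for every $j\le\ell$ and every ordering $\sigma$ of the level-$j$ state cells,
$$\sum_{B\text{ ever frozen}}Y^\sigma_B\le S_j\,\iota .$$

*Proof.* Fix $j$ and $\sigma$. For $B\in\mathcal C$, $m\in\{1,\dots,S_j\}$ and $g\in\{1,\dots,T\}$, set $\lambda=4g/\sqrt{n(B)}$ and
$$E_t(B,m,g)=\exp\sum_{s\le t:\,C_s=B}\Big(\lambda\big(\mathbf 1_{G^\sigma_m}(x_{s+1})-P(G^\sigma_m\mid y_s)\big)-\frac{\lambda^2}8\Big).$$
Define
$$W_t=\prod_{B\in\mathcal C}\Big(1+\frac1{M^2T}\sum_{m,g}E_t(B,m,g)\Big).$$
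Each transition is stored once, so at step $t$ only the factor of $C_t$ changes. That cell is known before $x_{t+1}$ is drawn. By Hoeffding's lemma, $W_t$ is a supermartingale. Also $W_0\le(1+1/M)^M\le e$. Therefore
$$\Pr[\ln W_T>2S_j\iota]\le e^{1-2S_j\iota}.$$

There are at most $M^{S_j}$ orderings, and $\iota\ge1+\ln M$. So the probability that $\ln W_T>2S_j\iota$ for some ordering at level $j$ is at most $e^{-S_j\iota}\le e^{-\iota}$. There are $\ell+1\le M$ levels.

It remains to show that $\ln W_T\ge2\sum_BY_B^\sigma$. Every factor of $W_T$ is at least $1$, so we need only consider frozen cells with $Z:=Z^\sigma_B>\sqrt\iota$. Take the maximizing $m$ and $g=\lfloor Z\rfloor$. This $g$ is allowed, since $1\le Z\le\sqrt{n(B)}\le T$. Then
$$\ln E_T(B,m,g)=4gZ-2g^2\ge2Z^2-2 .$$
The logarithm of the factor of $B$ is thus at least $2Z^2-2-\ln(M^2T)\ge2(Z^2-\iota)$. ∎

Let $\mathcal E$ be the intersection of the events in Lemmas 4 and 5. Its probability is at least $1-6Me^{-\iota}\ge1-\delta$. The rest of the proof of Theorem 1 is deterministic on $\mathcal E$.

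**Lemma 6 (Optimism).** On $\mathcal E$, a phase with $\theta\le\rho^\star$ is never refuted. Consequently $u\ge\rho^\star$ at all times.

*Proof.* We show by induction over the updates in such a phase that $q(B)\ge\sup_BQ^\star$ for every frozen $B$. This holds when $q(B)=H$, since $Q^\star\le V^\star\le H$.

Whenever the claim holds, $Q\ge Q^\star$. As $V^\star$ is $H$-Lipschitz, it follows that $V\ge V^\star\ge0$. For any $y\in B$, (3) and (1) then give
$$b_B(V)\ge b_B(V^\star)\ge\frac1{n(B)}\sum_{s\in I(B)}(r+PV^\star)(y_s)-L\epsilon(B)\ge(r+PV^\star)(y)-2L\epsilon(B).$$
An update therefore sets $q(B)\ge(r+PV^\star)(y)-\theta\ge Q^\star(y)$, which preserves the claim. So $V\ge0$ throughout the phase.

Finally, $u$ starts at $1$ and is only ever replaced by a refuted target. ∎

**Lemma 7 (Targets).** On $\mathcal E$, $\sum_t(\rho^\star-\theta_t)\le9$.

*Proof.* Suppose phase $p$ has parameters $u_p,\eta_p$ and plays $T_p\ge0$ steps. Define
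$$\Phi_p=3(u_p-\rho^\star)+2\eta_p .$$
Both a refutation and a time-out give $\Phi_{p+1}=\Phi_p-\eta_p$. By Lemma 6, the final phase has $\Phi_p\ge\eta_p$. Hence $\sum_{p'\ge p}\eta_{p'}\le\Phi_p$ for every $p$. Also $\Phi_1\le5$.

Line 5 ensures that $T_p\le1+\frac15\sum_{p'<p}T_{p'}$. Exchanging the order of summation,
$$\sum_pT_p\eta_p\le\Phi_1+\frac15\sum_pT_p\Phi_p\le5+\frac35\sum_pT_p(u_p-\rho^\star)+\frac25\sum_pT_p\eta_p .$$
Rearranging gives $\sum_pT_p(\eta_p-u_p+\rho^\star)\le25/3$. The left side equals $\sum_t(\rho^\star-\theta_t)$. ∎

We can now prove the two lemmas of Section 5.

*Proof of Lemma 2.* We first show that
$$\theta_t+V_t(x_t)\le(r+PV_t)(y_t)+9L\epsilon_t+\Delta_t.\tag{5}$$
If $C_t$ is the root, then $V_t\equiv H$ and $\epsilon_t=1$, so (5) follows from $\theta_t\le1\le L$.

Otherwise let $B=B_t$, so that $\epsilon(B)=2\epsilon_t$. The point $y_t$ and all points $y_s$ with $s\in I(B)$ lie in $B$. By (3), and by (1) applied to $V_t$,
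$$b_B(V_t)\le\frac1{n(B)}\sum_{s\in I(B)}(r+PV_t)(y_s)+\frac{\epsilon(B)}2+\Delta_t\le(r+PV_t)(y_t)+\frac32L\epsilon(B)+\Delta_t .$$
Part 1 of Lemma 1 now gives (5). To finish, subtract from (5) the identity
$$\rho^\star+V^\star(x_t)=(r+PV^\star)(y_t)+\mathrm{gap}(y_t).\qquad∎$$

*Proof of Lemma 3.* Steps played in the root contribute zero, so we omit them. Let $\bar V_t(x)$ be the infimum of $V_t$ over the level-$j$ state cell containing $x$. Then $0\le V_t-\bar V_t\le H2^{-j}$. Since $\Delta_B$ is linear,
$$\Delta_t\le H2^{-j}+\Delta_{B_t}(\bar V_t)=H2^{-j}+\int_0^H\Delta_{B_t}\big(\mathbf 1\{\bar V_t>v\}\big)\,dv.\tag{6}$$

Fix a phase $p$ and a height $v$. By part 2 of Lemma 1, the sets $\{\bar V_t>v\}$ for $t$ in this phase are nested unions of level-$j$ state cells. So there is one ordering $\sigma$ for which each of them is empty or an initial segment. This ordering depends on the data, which Lemma 5 permits. For $t$ in the phase,
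$$\Delta_{B_t}\big(\mathbf 1\{\bar V_t>v\}\big)\le\frac{Z^\sigma_{B_t}}{\sqrt{n(B_t)}}\le\sqrt{\frac\iota{n(B_t)}}+\sqrt{\frac{Y^\sigma_{B_t}}{n(B_t)}}.$$
The first term equals $\sqrt2\,\epsilon_t\le2\epsilon_t$.

A cell $B$ has at most $\Lambda$ children, each of which stores at most $4n(B)$ transitions. Thus $B_t=B$ for at most $4\Lambda n(B)$ steps. By Cauchy–Schwarz and Lemma 5,
$$\sum_{t\text{ in phase }p}\sqrt{\frac{Y^\sigma_{B_t}}{n(B_t)}}\le\sqrt{T_p\cdot4\Lambda\sum_BY_B^\sigma}\le2\sqrt{\Lambda\iota S_jT_p}.$$
The resulting bound does not depend on $v$. Insert it into (6), sum over phases using $\sum_p\sqrt{T_p}\le\sqrt{JT}$, and use $H\le L$. ∎

The remaining ingredient counts the steps that survive clipping.

**Lemma 8 (Clipped sum).** For every $j\ge0$,
$$\sum_t\big(24L\epsilon_t-\mathrm{gap}(y_t)\big)\le24L\Big(T2^{-j}+2\iota\sum_{i<j}2^iN_i\Big).$$

*Proof.* Each summand is at most $24L\epsilon_t$, and it is negative unless $y_t\in\mathcal P_{\epsilon_t}$. Steps in cells of level at least $j$ contribute at most $24LT2^{-j}$ in total. At a level $i<j$, only the $N_i$ cells meeting $\mathcal P_{2^{-i}}$ can contribute positively. Each of them stores at most $2\iota4^i$ steps, and each such step contributes at most $24L2^{-i}$. ∎

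*Proof of Theorem 1.* Work on $\mathcal E$ and fix $j\le\ell$. Let $F$ be the number of cells ever frozen. Each has $n(B)\epsilon(B)\ge1$, so $F\le\sum_t\epsilon_t$.

By Lemma 1, the steps split into at most $J+F$ intervals on which the function $V_t$ does not change. On each interval, $\sum(V_t(x_{t+1})-V_t(x_t))$ telescopes to at most $H$. The corresponding sum for $-V^\star$ telescopes over the whole run to at most $H$. Together with (4), this gives
$$\sum_t\big(Pe_t(y_t)-e_t(x_t)\big)\le L\sqrt{2\iota T}+L(J+1)+L\sum_t\epsilon_t .$$

Sum Lemma 2 over $t$, and apply this bound along with Lemmas 3 and 7. With $\Gamma=\sum_t\mathrm{gap}(y_t)$, we obtain $\Gamma\le12L\sum_t\epsilon_t+E$, where
$$E=9+LT2^{-j}+2L\sqrt{\Lambda J\iota S_jT}+L\sqrt{2\iota T}+L(J+1).$$
By Lemma 8,
$$\Gamma=2\Gamma-\Gamma\le\sum_t\big(24L\epsilon_t-\mathrm{gap}(y_t)\big)+2E\le24L\Big(T2^{-j}+2\iota\sum_{i<j}2^iN_i\Big)+2E .$$

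By the definition of the gap, $\mathrm{Reg}(T)$ equals $\Gamma$, plus the second sum in (4), plus $V^\star(x_{T+1})-V^\star(x_1)$. Hence
$$\mathrm{Reg}(T)\le\Gamma+L\sqrt{2\iota T}+L.$$
Finally, the AM–GM inequality and (2) give
$$\sqrt{2\iota T}\le2\sqrt{\Lambda J\iota S_jT}\le T2^{-j}+\Lambda J\iota\,2^jN_j .$$
Since $J=O(\ln T)$ and $N_0=1$, every term is within the claimed bound. ∎

*Proof of Corollaries 1 and 2.* Write $z=z_c$ and $\kappa=c\Lambda\iota\ln T\ge1$. If $T<\kappa$, the trivial bound $\mathrm{Reg}(T)\le T$ suffices. Otherwise take the largest $j$ with $2^{j(z+2)}\le T/\kappa$. Then $j\le\ell$ and $\sum_{i\le j}2^iN_i\le2c\,2^{j(z+1)}$. The expression in braces in Theorem 1 is at most
$$3T2^{-j}\le6T(\kappa/T)^{1/(z+2)},$$
which proves Corollary 1.

On cubes, $N_i\le2^{id}$. In the Hölder case, use the metric $\|x-x'\|_\infty^\alpha$ on states and the discrete metric on actions. At level $i\ge1$, take state cubes of side $2^{-\lceil i/\alpha\rceil}$ and singleton actions. Assumptions 1 and 2 hold by the discussion in Section 2.2, and $N_i\le|\mathcal A|2^{d_S}2^{id_S/\alpha}$. In both cases, apply the same calculation with $z=d$ or $z=d_S/\alpha$. ∎

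*Proof of Theorem 2.* **Construction.** Put $\beta=z-d_S\in[0,d_A]$. For each $i\ge1$, choose a family $\mathcal Y_i$ of $\max\{2,\lceil2^{i\beta}\rceil\}$ level-$i$ action cubes, with every cube of $\mathcal Y_{i+1}$ contained in a cube of $\mathcal Y_i$. This is possible because $|\mathcal Y_1|\le2^{d_A}$ and $|\mathcal Y_{i+1}|\le2^{d_A}|\mathcal Y_i|$.

Let $k=\lceil(\log_2T)/(z+2)\rceil$, $\epsilon=2^{-k}$ and $K=|\mathcal Y_k|$. Then
$$S_kK\ge2^{kz}\ge T\epsilon^2,\qquad\epsilon\ge\tfrac12T^{-1/(z+2)}.$$
Write $a_Y$ for the center of $Y\in\mathcal Y_k$. Let $\psi(a)$ be the distance from $a$ to the nearest such center. Let $\varphi(x)\le\epsilon/2$ be the distance from $x$ to the boundary of its level-$k$ state cube $X(x)$.

For a map $\pi$ from level-$k$ state cubes to $\mathcal Y_k$, define
$$r_\pi(x,a)=\frac12-\frac{\psi(a)}4+\frac14\max\big\{\varphi(x)-\|a-a_{\pi(X(x))}\|_\infty,\ 0\big\}.$$
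The last term is a bump supported in $X\times\pi(X)$ that vanishes on the boundary of $X$. So $r_\pi$ is $1$-Lipschitz, with values in $[1/4,3/4]$. Rewards are Bernoulli, and all states, including the first, are independent and uniform.

The assumptions hold with $H=L=1$, $V^\star(x)=\frac12+\frac14\varphi(x)$ and $\rho^\star=\mathbb E\,V^\star(x_1)$. Moreover, $\mathbb E\,\mathrm{Reg}(T)=\mathbb E\sum_t\mathrm{gap}(y_t)$.

**Zooming dimension.** We have $\mathrm{gap}(x,a)\ge\psi(a)/4$, so every point of $\mathcal P_{2^{-i}}$ has $\psi(a)\le96\cdot2^{-i}$. At every level $i$, the centers lie in at most $2\cdot2^{i\beta}$ action cubes. Hence
$$N_i\le2^{id_S}\cdot195^{d_A}\cdot2\cdot2^{i\beta}=c\,2^{iz}.$$

**Regret.** Draw $\pi$ uniformly at random. Fix a state cube $X$ and the values of $\pi$ on all other cubes. Let $\mathbb P_Y$ be the law of the run when $\pi(X)=Y$, and $\mathbb P_0$ the law when the bump over $X$ is deleted.

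The mean rewards under these laws differ only on $X\times Y$, and by at most $\epsilon/8$. Let $\nu_Y$ be the number of plays in $X\times Y$. The chain rule, with the Bernoulli bound $\mathrm{kl}(\mu,\mu')\le(\mu-\mu')^2/(\mu'(1-\mu'))$, gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_Y)\le\frac{\epsilon^2}{12}\,\mathbb E_0\nu_Y,\qquad\text{where}\quad\sum_Y\mathbb E_0\nu_Y\le\frac T{S_k}.$$

Let $X^\circ=\{x\in X:\varphi(x)\ge\epsilon/4\}$. Since $x_t$ is independent of the past, the probability that $a_t\in Y$ given $x_t\in X^\circ$ is the expectation of a fixed $[0,1]$-valued function of the past. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_Y\mathbb P_Y[a_t\in Y\mid x_t\in X^\circ]\le\frac1K+\sqrt{\frac{T\epsilon^2}{24S_kK}}\le\frac12+\frac1{\sqrt{24}}<\frac34 .$$

If $x_t\in X^\circ$ and $a_t\notin\pi(X)$, the gap is at least $\epsilon/16$. The sets $X^\circ$ have total measure $2^{-d_S}$. Averaged over $\pi$, the expected regret is therefore at least
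$$T\cdot2^{-d_S}\cdot\frac14\cdot\frac\epsilon{16}\ge2^{-d_S-7}\,T^{\frac{z+1}{z+2}},$$
and some $\pi$ attains at least this average. ∎
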